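\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rH}{r_{\mathrm{Hess}}}
\newcommand{\rc}{r_{\mathrm{const}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Hessian Friction Versus the Best Constant Friction]{Hessian Friction in Kinetic Langevin Dynamics Can Be Much Faster or Much Slower Than the Best Constant Scalar Friction}
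\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lim and Tao argued that the friction $2\sqrt{\Hess V}$ accelerates kinetic Langevin dynamics by comparing a lower bound on its convergence rate with a lower bound for constant friction. We compare the rates themselves, defined as asymptotic exponential rates in $L^2$. For all $0<\alpha\le\beta$ we construct a smooth potential with $\alpha I\preceq\Hess V\preceq\beta I$, in dimension polynomial in $\kappa=\beta/\alpha$, for which Hessian friction has rate at least $c\sqrt\beta$ while every constant scalar friction has rate at most $C\sqrt\alpha$. Other potentials with the same Hessian bounds, in any dimension, make it slower than the best constant scalar friction by a factor of order $\kappa^{1/4}$. For small, smooth, bounded perturbations of the standard quadratic potential we compute both rates to first order. In dimension at least two, Hessian friction is strictly faster for a generic perturbation. If one nonconstant perturbation is applied to each coordinate separately, and in particular in dimension one, it is strictly slower.
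\end{abstract}

\maketitle

\section{Introduction}
\noindent
Given a potential $V\colon\R^d\to\R$ and a positive definite friction matrix $\Gamma(\q)$, kinetic Langevin dynamics is the diffusion
\begin{equation}\label{eq:sde}
\begin{cases}
\mathrm{d}\q_t=\p_t\dd t\\
\mathrm{d}\p_t=-\nabla V(\q_t)\dd t-\Gamma(\q_t)\p_t\dd t+\sqrt{2\Gamma(\q_t)}\dd\mathbf W_t .
\end{cases}
\end{equation}
It preserves the Gibbs measure $\pi\propto\exp(-V(\q)-|\p|^2/2)$ whatever the friction, so $\Gamma$ may be chosen to speed up sampling. Tao, Owhadi and Marsden \cite{TOM} proposed $\Gamma=2\sqrt{\Hess V}$, a local form of critical damping, which we call \emph{Hessian friction}. Lim and Tao \cite{LT} bounded its convergence rate from below when $V$ is strongly convex and its Hessian varies slowly. Their bound exceeds the one that the method of \cite{DMS} gives for any constant scalar friction.

Two lower bounds do not show which process is faster, and for quadratic $V$ the two choices tie. We therefore ask the following question. \emph{For a given nonquadratic potential, is Hessian friction faster than the constant scalar friction best tuned to that potential, and by how much?} We show that either one can win, by an unbounded factor. Near the standard Gaussian we find the exact condition under which Hessian friction wins at first order.

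\subsection{Main Results}
Let $\mathcal V_d(\alpha,\beta)$ be the set of smooth $V\colon\R^d\to\R$ with $\alpha I\preceq\Hess V\preceq\beta I$, and let $\kappa=\beta/\alpha$. Write $P_t$ for the transition semigroup of \eqref{eq:sde} and $L^2_0(\pi)$ for the functions of mean zero. The \emph{convergence rate} is
\[
r(V,\Gamma)=-\lim_{t\to\infty}\frac1t\log\|P_t\|_{L^2_0(\pi)\to L^2_0(\pi)} .
\]
By duality, $2r(V,\Gamma)$ is the supremum of the $\theta$ for which $\chi^2(\rho_t\Vert\pi)\le C_\theta e^{-\theta t}\chi^2(\rho_0\Vert\pi)$ holds for all initial laws $\rho_0$. We compare
\[
\rH(V)=r\big(V,2\sqrt{\Hess V}\big)\qquad\text{and}\qquad \rc(V)=\sup_{\lambda>0}r(V,\lambda I).
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for all $0<\alpha\le\beta$.
\begin{enumerate}[label=(\alph*)]
\item There are $d\le C\kappa^C$ and $V\in\mathcal V_d(\alpha,\beta)$ with
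\[
\rH(V)\ge c\sqrt\beta\qquad\text{and}\qquad\rc(V)\le C\sqrt\alpha .
\]
\item For every $d\ge1$ there is a sequence $V_k\in\mathcal V_d(\alpha,\beta)$ with
\[
\rH(V_k)\to\frac{2\sqrt{\alpha\beta}}{\sqrt\alpha+\sqrt\beta}\qquad\text{and}\qquad\rc(V_k)\to(\alpha\beta)^{1/4}.
\]
Thus $\rH(V_k)/\rc(V_k)\to2\kappa^{1/4}/(1+\sqrt\kappa)$.
\end{enumerate}
\end{theorem}

In (a) the rate of Hessian friction is set by the \emph{largest} curvature of the potential. The potentials in Theorem~\ref{thm:main} have rapidly oscillating Hessians, so they lie outside the regime of \cite{LT}. Those in the next theorem lie inside it. For real symmetric matrices $H,\Gamma$ put
\begin{equation}\label{eq:rho}
\varrho(H,\Gamma)=\min\{\re z:\ \det(z^2I-z\Gamma+H)=0\}.
\end{equation}
Let $\nu$ be the standard Gaussian measure, and let $C_b^\infty$ be the space of smooth functions that are bounded together with all their derivatives.

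\begin{theorem}\label{thm:pert}
Fix $W\in C_b^\infty(\R^d)$. Let $V_\eps=\frac12|\q|^2+\eps W$, $B_1=\E_\nu[\Hess W]$ and $B_2=\E_\nu[(\Hess W)^2]$.
\begin{enumerate}[label=(\alph*)]
\item As $\eps\downarrow0$,
\[
\rH(V_\eps)=1+\frac\eps2\,\varrho(B_2,2B_1)+o(\eps),\qquad
\rc(V_\eps)=1+\frac\eps2\,\lambda_{\min}(B_1)+o(\eps).
\]
One has $\varrho(B_2,2B_1)\ge\lambda_{\min}(B_1)$, with equality if and only if the lowest eigenspace of $B_1$ contains an eigenvector of $B_2$. For $d\ge2$ the inequality is strict on a subset of $C_b^\infty$ that is open and dense for the $C^2$ norm.
\item Suppose that $W(\q)=\sum_{i=1}^dw(q_i)$ with $w\in C_b^\infty(\R)$ nonconstant. Then for all sufficiently small $\eps>0$,
\[
\rc(V_\eps)-\rH(V_\eps)\ge\frac{\eps^2}{40}\Var_\nu(w'')>0 .
\]
\end{enumerate}
\end{theorem}

In both theorems, the rate of Hessian friction is governed by the matrix polynomial
\[
\E_\pi\big[(\sqrt{\Hess V}-zI)^2\big]=z^2I-2zS+H,\qquad S=\E_\pi\sqrt{\Hess V},\quad H=\E_\pi\Hess V,
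\]
while the best constant rate is close to $\sqrt{\lambda_{\min}(H)}$. Jensen's inequality gives $S^2\preceq H$. If $S$ and $H$ commute, the averaged modes are critically damped or underdamped, and Hessian friction gains nothing. If they do not commute, the friction couples slow modes to fast ones, and it can gain.

Three limitations should be stated. First, the rates are asymptotic and concern continuous time. In Theorem~\ref{thm:main}(a) the fast decay follows a transient, as explained in Section~\ref{sec:comp}. Second, the constants there, including the exponent in the bound on $d$, are not optimized. Third, the orders $\kappa^{1/2}$ and $\kappa^{-1/4}$ are extremal among all limits of the type we construct (Proposition~\ref{prop:limit}), but we do not prove that they are extremal over all strongly convex potentials.

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:stab} proves that the rates are stable near a quadratic potential. Theorem~\ref{thm:main} is proved in Section~\ref{sec:osc} and Theorem~\ref{thm:pert} in Section~\ref{sec:pert}.

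\subsection{Related Work}
For convex $V$ with Poincar\'e constant $m$, Cao, Lu and Wang \cite{CLW} proved that a suitable constant friction has rate at least of order $\sqrt m$. Fan, Li and Lu \cite{FLL} gave explicit constants, and Lu \cite{Lu} proved an entropy version. Eberle and L\"orler \cite{EL1,EL2} showed that this order is optimal for the non-asymptotic relaxation time. They also point out that the spectral gap of a nonreversible process can be much larger than the inverse of its relaxation time; see the shift chain in \cite[Example 6]{EL2}. Friction matrices are optimized for asymptotic variance in \cite{CKLP}, and position-dependent friction is studied numerically in \cite{LW}. Dietert and Evans \cite{DE} optimize a position-dependent jump rate in the Goldstein--Taylor model.

In vibration theory it is known that a constant damping matrix which does not commute with the stiffness matrix can improve on modal critical damping \cite{FL}. A related effect for nonreversible linear drifts appears in \cite{LNP}. In those problems the matrix is free. Here it is dictated by $V$, and the coupling has to be produced by the nonlinearity.

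Several of our tools are borrowed. The oscillating potentials are laminates, as in the calculus of variations \cite{Mu}. Momentum reversal is used in the spectral theory of \eqref{eq:sde} in \cite{HHS}, and Schur complements in \cite{BFLS}. Our treatment of small friction uses a resolvent limit in the spirit of \cite{FHPS}.

\subsection{Comparison with previous results}\label{sec:comp}
Table~\ref{tab} lists exponents for the $\chi^2$-divergence. There $\gamma$ bounds the partial derivatives of $\sqrt{\Hess V}$. The earlier entries are lower bounds. To separate two dynamics one also needs an upper bound, valid for all $\lambda>0$ at once in the case of constant friction. We know of no earlier proof that $\rH(V)\ne\rc(V)$ for a strongly convex $V$.

\begin{table}[ht]
\footnotesize
\caption{Exponents of $\chi^2$-decay when $\alpha I\preceq\Hess V\preceq\beta I$}\label{tab}
\begin{tabular}{|c|c|c|c|}
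\hline
Source & Potentials & Hessian friction & Best constant friction\\
\hline\hline
\cite{CLW,FLL} & all & -- & $\ge\sqrt m/(2+\sqrt2+\sqrt6)$\\
\hline
\cite{LT} & small $\gamma$ & $\ge\frac{\sqrt\alpha}2-O(\alpha^{-1/2}\kappa^2\gamma^2d)$ & a smaller lower bound\\
\hline
Theorem~\ref{thm:main}(a) & constructed & $\ge2c\sqrt\beta$ & $\le2C\sqrt\alpha$\\
\hline
Theorem~\ref{thm:main}(b) & constructed & $\to4\sqrt{\alpha\beta}/(\sqrt\alpha+\sqrt\beta)$ & $\to2(\alpha\beta)^{1/4}$\\
\hline
Theorem~\ref{thm:pert}(a) & $\frac12|\q|^2+\eps W$ & $2+\eps\varrho(B_2,2B_1)+o(\eps)$ & $2+\eps\lambda_{\min}(B_1)+o(\eps)$\\
\hline
\end{tabular}
\end{table}

The last theorem of \cite{LT} presents small separable perturbations of a quadratic as an example of acceleration. The potentials of Theorem~\ref{thm:pert}(b) belong to that class. There is no contradiction, because that theorem compares bounds, but for these potentials the true rates are ordered the other way.

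Theorem~\ref{thm:main}(a) is also consistent with \cite{EL1}. Let $e$ be a unit vector and $\sigma^2=\Var_\pi(e\cdot\q)$. Then $\|P_t(e\cdot\q)-e\cdot\q\|\le t$, so $\|P_t\|_{L_0^2\to L_0^2}\ge1-t/\sigma$ for every friction. In our example $\sigma$ is of order $\alpha^{-1/2}$ for a suitable $e$. The acceleration is therefore a high-accuracy effect.

\section{Preliminaries}\label{sec:prelim}
\begin{notation}
All potentials and frictions are smooth, and $\Hess V$ and $\Gamma$ are symmetric and bounded above and below by positive constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ norms and operator norms. The $C^1$ and $C^2$ norms are supremum norms on $\R^d$. Weak-$*$ convergence in $L^\infty$ is denoted by $\rightharpoonup$.

Let $\nabla_\p^*F=\p\cdot F-\nabla_\p\cdot F$ and $Rf(\q,\p)=f(\q,-\p)$. Then $P_t=e^{-tK}$ on $L^2(\pi)$, where
\[
K=-\p\cdot\nabla_\q+\nabla V\cdot\nabla_\p+\nabla_\p^*\Gamma\nabla_\p .
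\]
Rescaling position and time shows that replacing $V(\q)$ by $V(s\q)$ multiplies both $\rH$ and $\rc$ by $s>0$.
\end{notation}

The first lemma is standard.

\begin{lemma}
The space $C_c^\infty$ is a core for $K$, the adjoint of $K$ in $L^2(\pi)$ is $RKR$, and
\begin{equation}\label{eq:energy}
\re\langle Kf,f\rangle=\E_\pi\big[|\Gamma^{1/2}\nabla_\p f|^2\big],\qquad f\in D(K).
\end{equation}
A smooth $f$ belongs to $D(K)$ if $f$, $\nabla_\p f$ and $Kf$ are square integrable.
\end{lemma}
\begin{proof}
On $C_c^\infty$ both identities follow by integration by parts. Let $\chi=\chi_0((V+|\p|^2/2)/k)$, where $\chi_0\in C_c^\infty(\R)$ equals $1$ near $0$. The Hamiltonian part of $K$ annihilates $\chi$, and $|\nabla_\p\chi|^2\le C/k$. A real $h\in L^2(\pi)$ orthogonal to $(K+1)C_c^\infty$ is smooth by H\"ormander's theorem. Testing with $\chi^2h$ gives $\|\chi h\|^2\le\E_\pi[h^2|\Gamma^{1/2}\nabla_\p\chi|^2]\to0$, so $h=0$. Thus $C_c^\infty$ is a core and the identities extend. The last assertion follows from $\chi f\to f$ in the graph norm.
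\end{proof}

We use two facts from spectral theory. The first is the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EN}. If $-K$ generates a semigroup on a Hilbert space, and $(K-z)^{-1}$ exists and is uniformly bounded for $\re z\le\theta$, then $\|e^{-tK}\|\le Ce^{-\theta t}$.

The second concerns closed operators with $(K_k+1)^{-1}\to(K_0+1)^{-1}$ in norm \cite[Chapter IV]{KatoBook}. Their resolvents then exist for large $k$, and converge uniformly, on each compact subset of the resolvent set of $K_0$. Near an isolated eigenvalue of $K_0$ of finite algebraic multiplicity, the eigenvalues of $K_k$ have that same total multiplicity for large $k$.

For the next statement let $V_0=\frac12\q^\top H\q$ with $H\succ0$, and let $\pi_0$ be its Gibbs measure. Let $\cH^1$ be the completion of $C_c^\infty$ for the norm $(\|f\|^2+\|\nabla_\p f\|^2)^{1/2}$, computed in $L^2=L^2(\pi_0)$. Let $\cH^{-1}$ be its dual.

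\begin{proposition}[Quadratic potential]\label{prop:gauss}
Let $K_0$ correspond to $V_0$ and a constant friction $\Gamma_0\succ0$. Its spectrum consists of the simple eigenvalue $0$ and the finite sums of roots of $\det(z^2I-z\Gamma_0+H)$. Moreover $r(V_0,\Gamma_0)=\varrho(H,\Gamma_0)>0$. For $\tau\in\R$, the operator $G_0(\tau)=(K_0+1+i\tau)^{-1}$ and its adjoint are compact from $L^2$ to $\cH^1$ and from $\cH^{-1}$ to $L^2$. These operator norms tend to $0$ as $|\tau|\to\infty$.
\end{proposition}
\begin{proof}
Let $\Lambda_t$ be the restriction of $P_t$ to linear functions. On the Hermite polynomials of degree $n$, $P_t$ acts as the $n$th symmetric tensor power of $\Lambda_t$ \cite{CG}. Since
\[
K_0(x\cdot\q+y\cdot\p)=Hy\cdot\q+(\Gamma_0y-x)\cdot\p ,
\]
the eigenvalues on linear functions are the stated roots. If $\Lambda_t$ preserves the norm of a linear function for some $t>0$, then \eqref{eq:energy} forces $y=0$ along its orbit up to time $t$, and hence also $x=0$. So $\|\Lambda_t\|<1$.

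On degree $n$, the norm of $G_0(\tau)$ is at most $\int_0^\infty e^{-t}\|\Lambda_t\|^n\dd t$, which tends to $0$ as $n\to\infty$. Each degree is finite dimensional. Hence $G_0(\tau)$ is compact on $L^2$ and tends to $0$ in norm as $|\tau|\to\infty$. The statements on the spectrum and the rate follow as well.

By \eqref{eq:energy}, $\|G_0(\tau)g\|_{\cH^1}^2\le C\|g\|\|G_0(\tau)g\|$. This proves the assertions from $L^2$ to $\cH^1$, also for $G_0(\tau)^*=RG_0(-\tau)R$. Duality gives the rest.
\end{proof}

\begin{lemma}\label{lem:pencil}
Let $S,H$ be real symmetric matrices with $S^2\preceq H$. Then $\lambda_{\min}(S)\le\varrho(H,2S)\le\lambda_{\max}(S)$. Equality holds on the left if and only if the lowest eigenspace of $S$ contains an eigenvector of $H$.
\end{lemma}
\begin{proof}
Let $(z^2I-2zS+H)x=0$ with $x\in\mathbb C^d$ and $|x|=1$. Then $z^2-2zx^*Sx+x^*Hx=0$, and $x^*Hx\ge|Sx|^2\ge(x^*Sx)^2$. Hence $\re z=x^*Sx$. If this equals $\lambda_{\min}(S)$, then $x$ lies in the lowest eigenspace of $S$, and the equation shows that it is an eigenvector of $H$. Conversely, such a common eigenvector is a null vector for a suitable $z$.
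\end{proof}

\begin{proposition}[Kato \cite{Kato61}]\label{prop:kato}
Let $A$ be a matrix with $A+A^*\succeq0$, and let $0\le s<1/2$. Then the numerical range of $A^s$ lies in the sector $|\arg z|\le\pi s/2$, and
\[
|(A^*)^su|\le\tan\frac{\pi(1+2s)}4\,|A^su|\qquad\text{for all }u.
\]
\end{proposition}

Here $\pi$ is the number. In particular, for $s\le1/4$, the quantities $|A^su|$ and $|(A^*)^su|$ agree up to a factor $3$, in every dimension.

\section{Stability of the Convergence Rate}\label{sec:stab}
Throughout this section we assume the following.

\begin{assumption}
We have $V_k=V_0+w_k$, where $V_0=\frac12\q^\top H\q$ and $\|w_k\|_{C^1}\to0$. We put $\omega=\sqrt{\lambda_{\min}(H)}>0$.
\end{assumption}

The Gibbs measures satisfy $\mathrm d\pi_k/\mathrm d\pi_0\to1$ uniformly. We therefore regard all operators as acting on $L^2=L^2(\pi_0)$.

\subsection{Weakly convergent friction}

\begin{theorem}\label{thm:stab}
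Suppose that the frictions $\Gamma_k$ are bounded above and below uniformly in $k$, and that $\Gamma_k\rightharpoonup\Gamma_0$, a constant matrix. Then $(K_k+1)^{-1}$ is compact and converges in norm to $(K_0+1)^{-1}$. For large $k$, the rate $r(V_k,\Gamma_k)$ is the smallest real part of a nonzero eigenvalue of $K_k$. The eigenvalues attaining this minimum stay bounded, and
\[
r(V_k,\Gamma_k)\to\varrho(H,\Gamma_0).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:energy}, $G_k(\tau)=(K_k+1+i\tau)^{-1}$ is bounded from $L^2$ to $\cH^1$, uniformly in $k$ and $\tau$. The difference
\[
\Delta_k=K_0-K_k=-\nabla w_k\cdot\nabla_\p+\nabla_\p^*(\Gamma_0-\Gamma_k)\nabla_\p
\]
is uniformly bounded from $\cH^1$ to $\cH^{-1}$. The identity
\[
G_k(\tau)-G_0(\tau)=G_0(\tau)\Delta_kG_k(\tau)
\]
holds on the dense set $(K_k+1+i\tau)C_c^\infty$, hence on $L^2$. By Proposition~\ref{prop:gauss}, all the $G_k(0)$ map the unit ball into one compact set $\mathcal C\subset L^2$, and
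\begin{equation}\label{eq:high}
\sup_k\|G_k(\tau)\|\to0\qquad\text{as }|\tau|\to\infty .
\end{equation}

Let $\varphi\in C_c^\infty$. In $\Delta_k^*\varphi$ no derivative falls on the coefficients, so $\Delta_k^*\varphi\to0$ weakly in $L^2$. Weak convergence is uniform against $\mathcal C$. Hence $\langle\Delta_kG_k(0)g,\varphi\rangle\to0$ uniformly for $\|g\|\le1$. The image of the unit ball under $G_0(0)^*$ is covered by finitely many arbitrarily small $\cH^1$-balls centered at such $\varphi$. Therefore $\|G_k(0)-G_0(0)\|\to0$.

Fix $\theta>\varrho(H,\Gamma_0)$. By \eqref{eq:high} and a Neumann series, there is $T$ such that $(K_k-z)^{-1}$ exists and is uniformly bounded for $-1\le\re z\le\theta$ and $|\im z|\ge T$. It is also bounded for $\re z\le-1$, by \eqref{eq:energy}. In the remaining rectangle we apply norm resolvent convergence. In particular, $0$ is a simple eigenvalue of $K_k$ for large $k$, and the smallest real part of the other eigenvalues tends to $\varrho(H,\Gamma_0)$. The Gearhart--Pr\"uss theorem on $L_0^2(\pi_k)$ identifies this real part with $r(V_k,\Gamma_k)$.
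\end{proof}

\subsection{Constant scalar friction}
Theorem~\ref{thm:stab} does not cover frictions $\lambda_k$ that tend to $0$ or to $\infty$. These have to be excluded separately.

\begin{theorem}\label{thm:const}
We have $\rc(V_k)\to\omega$. If $r(V_k,\lambda_kI)\to\omega$, then $\lambda_k\to2\omega$.
\end{theorem}
\begin{proof}
Let $\lambda_k\to\lambda\in[0,\infty]$ along a subsequence. If $0<\lambda<\infty$, Theorem~\ref{thm:stab} gives
\[
r(V_k,\lambda_kI)\to\frac\lambda2-\re\sqrt{\frac{\lambda^2}4-\omega^2}.
\]
This is at most $\omega$, with equality exactly when $\lambda=2\omega$. If $\lambda=\infty$ or $\lambda=0$, the limit is $0$ by Lemma~\ref{lem:large} or Lemma~\ref{lem:small} below. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:large}
Let $V$ be any potential, $e$ a unit vector, and $\sigma^2=\Var_\pi(e\cdot\q)$. If $\lambda>2/\sigma$, then $r(V,\lambda I)\le2/(\lambda\sigma^2)$.
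\end{lemma}
\begin{proof}
We work in $L^2_0(\pi)$. Suppose that $r(V,\lambda I)>z_1:=2/(\lambda\sigma^2)$, and note that $z_1<\lambda/2$. Let $\Pi$ denote averaging in $\p$. For $0\le z\le z_1$, let $F_z$ be the restriction of $\Pi(K-z)^{-1}$ to centered functions of $\q$. It is norm continuous in $z$, and it is self-adjoint because $K^*=RKR$.

Let $\phi$ be such a function and $f=(K-z)^{-1}\phi$. By \eqref{eq:energy} and the Gaussian Poincar\'e inequality in $\p$,
\begin{equation}\label{eq:F}
(\lambda-z)\|f-\Pi f\|^2\le\langle(1+zF_z)\phi,F_z\phi\rangle .
\end{equation}
Thus $F_0\succeq0$, and no $F_z$ has spectrum in $(-1/z_1,0)$. By continuity, $F_z\succeq0$ for all $z\le z_1$.

Take $z=z_1$, $\ell=e\cdot\q-\E_\pi[e\cdot\q]$ and $\phi=(1+z_1F_{z_1})^{-1}\ell$. The right side of \eqref{eq:F} is at most $\sigma^2/z_1$. On the other hand,
\[
\sigma^2=\langle\phi+z_1\Pi f,\ell\rangle=\langle Kf,\ell\rangle=\langle f,e\cdot\p\rangle\le\|f-\Pi f\| .
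\]
Hence $z_1(\lambda-z_1)\sigma^2\le1$. This contradicts $z_1(\lambda-z_1)\sigma^2>z_1\lambda\sigma^2/2=1$.
\end{proof}

\begin{lemma}\label{lem:small}
If $\lambda_k\to0$, then $r(V_k,\lambda_kI)\to0$.
\end{lemma}
\begin{proof}
It suffices to prove this along a subsequence of any given subsequence. Put
\[
T_0=-\p\cdot\nabla_\q+H\q\cdot\nabla_\p,\qquad N=\nabla_\p^*\nabla_\p,\qquad\Theta_k=\lambda_k(K_k+\lambda_k)^{-1}.
\]
Let $\|g\|\le1$ and $f=\Theta_kg$. By density we may assume in the following estimates that $f\in C_c^\infty$. By \eqref{eq:energy}, $\|f\|_{\cH^1}\le C$, and so
\begin{equation}\label{eq:T0}
\|T_0f\|_{\cH^{-1}}=\|\lambda_k(g-f-Nf)-\nabla w_k\cdot\nabla_\p f\|_{\cH^{-1}}\to0
\end{equation}
uniformly in $g$. In particular $(T_0+N+1)f$ is bounded in $\cH^{-1}$. Proposition~\ref{prop:gauss} with $\Gamma_0=I$ shows that all the $\Theta_k$ map the unit ball into one compact set.

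The adjoint of $\Theta_k$ in $L^2(\pi_k)$ is $R\Theta_kR$, and its adjoint in $L^2(\pi_0)$ differs from this by $o(1)$ in norm. Let $Q_n$ be the projection onto polynomials of degree at most $n$. Then $\limsup_k\|\Theta_k-Q_n\Theta_kQ_n\|\to0$ as $n\to\infty$. Along a subsequence, $\Theta_k$ therefore converges in norm to a compact operator $\Theta$.

The energy $\mathcal E_k=V_k+|\p|^2/2-d$ satisfies $RK_kR\,\mathcal E_k=\lambda_k(|\p|^2-d)$. Pair the equation for $f$ with $\mathcal E_k$ in $L^2(\pi_k)$, divide by $\lambda_k$, and pass to the limit. This gives
\[
\langle\Theta g,\ \mathcal E_0+|\p|^2-d\rangle=\langle g,\mathcal E_0\rangle .
\]
Now $|\p|^2-d=\mathcal E_0-\frac12T_0(\q\cdot\p)$. Also $\langle\Theta g,T_0(\q\cdot\p)\rangle=0$, by \eqref{eq:T0} and the antisymmetry of $T_0$. Thus $\Theta^*\mathcal E_0=\mathcal E_0/2$, and $1/2$ is an isolated eigenvalue of the compact operator $\Theta$. It follows that $\Theta_k$ has an eigenvalue tending to $1/2$. So $K_k$ has a nonzero eigenvalue $\lambda_k(1+o(1))$, whose real part bounds the rate from above.
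\end{proof}

\section{Oscillating Hessian Case}\label{sec:osc}
A small, rapid oscillation of $V$ hardly changes the force or the Gibbs measure. It does change the average of $\sqrt{\Hess V}$. We first describe the averages that can occur, and then find one that accelerates.

\subsection{Effective friction}

\begin{definition}
Let $\cS(H;\alpha,\beta)$ be the set of symmetric matrices $S$ for which there are smooth $w_k$ with $\|w_k\|_{C^1}\to0$ such that $H_k=H+\Hess w_k$ satisfies
\[
(\alpha-o(1))I\preceq H_k\preceq(\beta+o(1))I\ \text{ uniformly},\qquad\sqrt{H_k}\rightharpoonup S .
\]
\end{definition}

\begin{proposition}\label{prop:limit}
For such a sequence, $V_k=\frac12\q^\top H\q+w_k$ satisfies $\rH(V_k)\to\varrho(H,2S)$ and $\rc(V_k)\to\omega=\sqrt{\lambda_{\min}(H)}$. Moreover,
\[
\frac{2\kappa^{1/4}}{1+\sqrt\kappa}\le\frac{\varrho(H,2S)}{\omega}\le\sqrt\kappa .
\]
\end{proposition}
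\begin{proof}
The limits are given by Theorems~\ref{thm:stab} and~\ref{thm:const}. Since $H_k\rightharpoonup H$, weak lower semicontinuity of local $L^2$ norms gives $S^2\preceq H$. So Lemma~\ref{lem:pencil} applies. The upper bound follows from $S\preceq\sqrt\beta I$ and $\omega\ge\sqrt\alpha$. For the lower bound, pass to the limit in $(\sqrt{H_k}-\sqrt\alpha I)(\sqrt\beta I-\sqrt{H_k})\succeq-o(1)I$. This gives
\[
(\sqrt\alpha+\sqrt\beta)S\succeq H+\sqrt{\alpha\beta}\,I\succeq2\omega(\alpha\beta)^{1/4}I.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lam}
\begin{enumerate}[label=(\alph*)]
\item The set $\cS(H;\alpha,\beta)$ is closed and convex. If $S'\in\cS(H';\alpha,\beta)$ and $S''\in\cS(H'';\alpha,\beta)$, then $S'\oplus S''\in\cS(H'\oplus H'';\alpha,\beta)$ for orthogonal direct sums.
\item Let $H_0\succ0$, $L>0$ and $Q=L\sum_it_ie_ie_i^\top$, where $(e_i)$ is an orthonormal basis and $0\le t_i\le1$. Let $\mathsf P=\sum_i\eta_ie_ie_i^\top$, where the $\eta_i$ are independent Bernoulli variables with means $t_i$. Then
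\[
\E\sqrt{H_0+L\mathsf P}\in\cS\big(H_0+Q;\ \lambda_{\min}(H_0),\ \|H_0\|+L\big),
\]
and the Hessian bounds can be achieved without the $o(1)$ terms.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The weak-$*$ topology is metrizable on bounded sets, so diagonal sequences are available. This gives closedness. For direct sums, add functions of separate variables.

For convexity, let $w_k'$ and $w_k''$ realize $S',S''\in\cS(H;\alpha,\beta)$, and let $0<\theta<1$. For large $j$, choose a smooth $1/j$-periodic function $\chi_j(q_1)$ with values in $[0,1]$. We require it to equal $1$ on a fraction $\theta-1/j$ of each period and $0$ on a fraction $1-\theta-1/j$. For fixed $j$, the function $w_{j,k}=\chi_jw_k'+(1-\chi_j)w_k''$ tends to $0$ in $C^1$, and
\[
H+\Hess w_{j,k}=\chi_jH_k'+(1-\chi_j)H_k''+o(1)
\]
uniformly. So the Hessian bounds persist. The square root converges weakly-$*$ to $S'$ on $\{\chi_j=1\}$ and to $S''$ on $\{\chi_j=0\}$, and it is bounded elsewhere. Letting $j\to\infty$ slowly with $k$ realizes $\theta S'+(1-\theta)S''$.

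(b) Choose smooth $1$-periodic functions $\eta_{i,k}\colon\R\to[0,1]$ of mean $t_i$ that converge in $L^1(0,1)$ to the indicator of $[0,t_i]$. Let $\psi_{i,k}$ be the periodic function of mean zero with $\psi_{i,k}''=L(\eta_{i,k}-t_i)$. Put $w_k=k^{-2}\sum_i\psi_{i,k}(ke_i\cdot\q)$. Then $\|w_k\|_{C^1}\to0$ and
\[
H_0+Q+\Hess w_k=H_0+L\sum_i\eta_{i,k}(ke_i\cdot\q)\,e_ie_i^\top .
\]
Averaging over a period gives the weak-$*$ limit of the square root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\alpha=\beta$, take $V_k=\frac\alpha2|\q|^2$. Otherwise apply Lemma~\ref{lem:lam}(b) with $H_0=\alpha I$, $L=\beta-\alpha$ and $t_i=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$. This gives
\[
H=\sqrt{\alpha\beta}\,I,\qquad S=\frac{2\sqrt{\alpha\beta}}{\sqrt\alpha+\sqrt\beta}\,I .
\]
Proposition~\ref{prop:limit} and Lemma~\ref{lem:pencil} give the two limits.
\end{proof}

\subsection{Acceleration}
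If $H=Z^\top Z$ and $2S=Z+Z^\top$ for a real matrix $Z$, then
\begin{equation}\label{eq:factor}
z^2I-2zS+H=(zI-Z^\top)(zI-Z).
\end{equation}
In that case $\varrho(H,2S)$ is determined by the eigenvalues of $Z$, while $\omega$ is its smallest singular value. These can be far apart. The difficulty is to realize $S$ with an upper Hessian bound that does not grow with the dimension.

\begin{theorem}\label{thm:toeplitz}
There are universal constants $b,L>0$ with the following property. For every $n\ge1$ there are $2n\times2n$ matrices $H\succ0$ and $S$ such that
\[
S\in\cS\big(H;\ \omega_n^2/16,\ 4(L+1)\big),\qquad\varrho(H,2S)=\tfrac12 .
\]
Here $\omega_n=\sqrt{\lambda_{\min}(H)}$ satisfies $\omega_1=1$, and $\omega_n\asymp n^{-b}$ with universal constants.
\end{theorem}
\begin{proof}
Let $L$ be the constant of Lemma~\ref{lem:two} below. The number $b\in(0,1/8]$ is fixed in Step 3.

\emph{Step 1: the matrices.} Let $J$ be the nilpotent lower shift on $\R^n$, and let $A=I-J$. Then $A+A^\top\succeq0$, and the powers of $A$ are given by the binomial series. All eigenvalues of $A^b$ equal $1$, and $\|A^b\|\le\sum_j|\binom bj|=2$.

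The series for $A^{-b}$ has positive coefficients. The first $m$ of them add up to $s_m=\prod_{l=1}^{m-1}(1+b/l)\asymp m^b$. Thus $\|A^{-b}\|\le s_n$, and $A^{-b}$ maps $(1,\dots,1)$ to $(s_1,\dots,s_n)$. Hence $\|A^{-b}\|\asymp n^b$.

Write the polar decomposition $A^b\otimes I_2=U\Omega$ on $\R^n\otimes\R^2$. Let $O$ be the rotation by $60^\circ$ in the second factor. It commutes with $U$ and $\Omega$, and $O+O^\top=I$. Put
\[
Z=OU\Omega,\qquad H=Z^\top Z=\Omega^2,\qquad S=\tfrac12(Z+Z^\top)=\tfrac12\Omega+E,
\]
where $E$ is the symmetric part of $O(U-I)\Omega$. The eigenvalues of $Z$ are $(1\pm i\sqrt3)/2$. So \eqref{eq:factor} gives $\varrho(H,2S)=1/2$. Also $\omega_n=1/\|A^{-b}\|$ and $\|\Omega\|\le2$.

\emph{Step 2: estimates on $U$.} If $Ux=\mu x$ with $x\neq0$, then $x^*U\Omega x=\mu\,x^*\Omega x$. Proposition~\ref{prop:kato} gives $|\arg\mu|\le2b$. Since $U$ is orthogonal, $\|U-I\|\le2b$.

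Put $Y=U\Omega$ and apply Proposition~\ref{prop:kato} with $s=b$ and $s=2b$. Consecutive terms in the list
\[
|Y^\top Yu|,\qquad|Y^2u|,\qquad|(Y^\top)^2u|,\qquad|YY^\top u|
\]
agree up to a factor $3$. The first term is $|\Omega^2u|$ and the last is $|\Omega^2U^\top u|$. Therefore $\|\Omega^2U^{\pm1}\Omega^{-2}\|\le27$.

For $j\in\mathbb Z$, let $\Pi_j$ be the spectral projection of $\Omega$ for $(2^{j-1},2^j]$. The last bound gives $\|\Pi_iU^{\pm1}\Pi_j\|\le108\cdot4^{-|i-j|}$ for $i>j$. Transposition gives the same for $i<j$. Combining the two estimates on $U$, we find for $k\ge0$ that
\begin{equation}\label{eq:decay}
\|\Pi_iE\,\Pi_{i+k}\|\le2^i\delta_k,\qquad\delta_k=\min\{2^{k+1}b,\ 108\cdot2^{-k}\}.
\end{equation}

\emph{Step 3: realization.} By dominated convergence we can fix $b$ so small that $32\sum_{k\ge0}\delta_k\le1$. Write $E=E_0+\sum_{k\ge1}(E_k^{\rm even}+E_k^{\rm odd})$, where $E_0=\sum_i\Pi_iE\Pi_i$ and
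\[
E_k^{\rm even/odd}=\sum_{i:\ \lfloor i/k\rfloor\ {\rm even/odd}}\big(\Pi_iE\,\Pi_{i+k}+\Pi_{i+k}E\,\Pi_i\big).
\]
Only finitely many terms are nonzero. In each of the displayed sums, the pairs $\{i,i+k\}$ partition $\mathbb Z$.

Let $E'$ be one of these matrices, with index $k\ge0$. Then $E'$ and $\Omega$ are block diagonal for a common orthogonal decomposition. On the block with lower index $i$, the spectrum of $\Omega$ lies in at most two dyadic intervals and exceeds $2^{i-1}$. On the same block, $E'/(16\delta_k)$ has norm at most $2^{i-1}/8$, by \eqref{eq:decay}. Lemma~\ref{lem:two}, applied to each block, and Lemma~\ref{lem:lam}(a) give
\[
\tfrac12\Omega+\frac{E'}{16\delta_k}\in\cS\big(H;\ \omega_n^2/16,\ 4(L+1)\big).
\]
The same holds for $\frac12\Omega$. The weights $16\delta_k$, taken over all $E'$, add up to at most $1$. So $S$ is a convex combination of these matrices, and Lemma~\ref{lem:lam}(a) completes the proof.
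\end{proof}

\begin{lemma}\label{lem:two}
There is a universal $L\ge1$ with the following property. Let $\Omega\succ0$ have its spectrum in $[a_1/2,a_1]\cup[a_2/2,a_2]$ for some $a_1,a_2>0$. Let $E$ be symmetric with $\|E\|\le\lambda_{\min}(\Omega)/8$. Then
\[
\tfrac12\Omega+E\in\cS:=\cS\big(\Omega^2;\ \lambda_{\min}(\Omega)^2/16,\ (L+1)\|\Omega\|^2\big).
\]
\end{lemma}
\begin{proof}
By scaling we may assume that $\|\Omega\|=1$, and then that $a_1,a_2\le1$. Let $\mathcal B$ be the set of symmetric $E$ with $\|E\Omega^{-1}\|\le1/8$. We claim that
\begin{equation}\label{eq:incl}
\tfrac12\Omega+2\mathcal B\subset\cS+\mathcal B .
\end{equation}
Since $\cS$ is closed and convex and $\mathcal B$ is bounded, comparing support functions then gives $\frac12\Omega+\mathcal B\subset\cS$ (R{\aa}dstr\"om's cancellation argument). This implies the lemma.

Let $S_0\in\frac12\Omega+2\mathcal B$. Then $\frac14|\Omega u|\le|S_0u|\le\frac34|\Omega u|$ for all $u$. So every matrix in this convex set is invertible, and hence positive definite. By the min-max principle, the spectrum of $S_0$ lies in $[a_1/8,a_1]\cup[a_2/8,a_2]$. The matrix $Q=\Omega^2-S_0^2$ satisfies $0\preceq Q\preceq I$ and $Q\preceq16S_0^2$. Lemma~\ref{lem:lam}(b), with $H_0=S_0^2$, gives a random projection $\mathsf P$ with $\E\mathsf P=Q/L$ such that
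\[
S_0+X\in\cS,\qquad X=\E\sqrt{S_0^2+L\mathsf P}-S_0 .
\]
It remains to show that $X\in\mathcal B$.

For $s>0$ put $G_s=(s+S_0^2)^{-1}$. The Woodbury identity gives
\[
G_s-(s+S_0^2+L\mathsf P)^{-1}=G_sD_sG_s,\qquad D_s=\mathsf P(L^{-1}+\mathsf PG_s\mathsf P)^{-1}\mathsf P .
\]
The integral formula for the square root therefore gives $X=\frac1\pi\int_0^\infty\sqrt s\,G_s\,\E[D_s]\,G_s\dd s$. Since $G_s\succeq(s+1)^{-1}I$, we have $0\preceq D_s\preceq\min\{L,s+1\}\mathsf P$. Hence
\[
\|S_0^{-1}\E[D_s]S_0^{-1}\|\le16\min\{1,(s+1)/L\}.
\]
Moreover $\|G_s\|\le1/s$ and $\|G_sS_0\|\le\sum_{i=1}^2a_i/(s+a_i^2/64)$. Using $\|S_0\Omega^{-1}\|\le1$, and then substituting $s=a_i^2u$, we obtain
\begin{align*}
\|X\Omega^{-1}\|\le\|XS_0^{-1}\|
&\le\frac{16}\pi\sum_{i=1}^2\int_0^\infty\min\Big\{1,\frac{s+1}L\Big\}\frac{a_i\dd s}{\sqrt s\,(s+a_i^2/64)}\\
&\le\frac{32}\pi\int_0^\infty\min\Big\{1,\frac{u+1}L\Big\}\frac{\mathrm du}{\sqrt u\,(u+1/64)} .
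\end{align*}
The last expression depends only on $L$, and it tends to $0$ as $L\to\infty$. Choosing $L$ so that it is at most $1/8$ proves \eqref{eq:incl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\beta_0=4L+5$. By Theorem~\ref{thm:toeplitz} and Proposition~\ref{prop:limit}, for each $n$ there is $V\in\mathcal V_{2n}(\omega_n^2/17,\beta_0)$ with $\rH(V)\ge1/3$ and $\rc(V)\le2\omega_n$.

If $\kappa\ge17\beta_0$, take the largest $n$ with $\omega_n^2\ge17\beta_0/\kappa$. Since $\omega_n\asymp n^{-b}$, we have $\omega_n\le C\kappa^{-1/2}$ and $n\le C\kappa^{1/(2b)}$. The potential $V(\sqrt{\beta/\beta_0}\,\q)$ has the required properties. If $\kappa<17\beta_0$, take $V=\alpha q^2/2$ on $\R$, for which both rates equal $\sqrt\alpha$.
\end{proof}

\section{Nearly Quadratic Potential Case}\label{sec:pert}
In this section $V_\eps=\frac12|\q|^2+\eps W$, and $\pi$ is its Gibbs measure. We consider frictions with $\Gamma_\eps\to2I$ uniformly. The limiting operator $K_0$ has the single eigenvalue $n$ on Hermite polynomials of degree $n$. Let $\mathbb D=\{|z-1|\le1/3\}$. By Theorem~\ref{thm:stab}, for small $\eps$ the rate is the smallest real part of an eigenvalue of $K$ in $\mathbb D$.

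\subsection{Reduction to a matrix equation}
Put $M_z(\q)=\Hess V_\eps-z\Gamma_\eps+z^2I$. Direct computation gives, for $y\in\mathbb C^d$,
\begin{equation}\label{eq:key}
(K-z)\big[y^\top(\nabla V_\eps+z\p)\big]=-\p^\top M_z\,y .
\end{equation}
Write $\bar M_z=\E_\pi M_z$, $M_z^\circ=M_z-\bar M_z$ and $Y_z=zI-\bar M_z$. Since $Y_z\to(z-(z-1)^2)I$, the matrix $Y_z^{-1}$ is uniformly bounded on $\mathbb D$ for small $\eps$.

Let $\mathcal P$ be the orthogonal projection of $L^2(\pi)$ onto the span of $p_1,\dots,p_d$, and let $\tilde K=K+\mathcal P$. Since $\mathcal P$ converges in norm, Theorem~\ref{thm:stab} shows that $\tilde K\to\tilde K_0$ in the norm resolvent sense. On linear functions, $\tilde K_0$ has the eigenvalues $(3\pm\sqrt5)/2$. In all other degrees it equals $K_0$. So for small $\eps$, $(\tilde K-z)^{-1}$ exists near $\mathbb D$, and it converges uniformly there.

For bounded matrix fields $F(\q),G(\q)$, define the matrix $[F,G]$ by
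\[
x^\top[F,G]\,y=\E_\pi\big[(\p^\top Fx)\,(\tilde K-z)^{-1}(\p^\top Gy)\big],
\]
with no complex conjugation. Put $\Xi_z=[M_z^\circ,M_z^\circ]$. It is holomorphic in $z$ and real for real $z$, and
\begin{equation}\label{eq:Xi}
\|\Xi_z\|\le C\sup_\q\|M_z^\circ(\q)\|^2 .
\end{equation}

\begin{lemma}\label{lem:red}
For small $\eps$, the eigenvalues of $K$ in $\mathbb D$ are the zeros of $\det(\bar M_z+Y_z^{-1}\Xi_z)$ in $\mathbb D$.
\end{lemma}
\begin{proof}
The equation $(K-z)f=0$ is equivalent to $f=(\tilde K-z)^{-1}\mathcal Pf$. It has a nonzero solution exactly when $I-[I,I]$ is singular. The operator $\tilde K$ is real with adjoint $R\tilde KR$, and the functions $\p^\top Fx$ are odd in $\p$. Hence $[F,G]^\top=[G,F]$.

By \eqref{eq:key},
\[
(\tilde K-z)\big[y^\top(\nabla V_\eps+z\p)\big]=\p^\top(Y_z-M_z^\circ)y,
\qquad\text{so}\qquad[F,Y_z-M_z^\circ]=z\,\E_\pi F^\top .
\]
Taking $F=I$ and $F=M_z^\circ$ gives
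\[
[I,I]Y_z-[I,M_z^\circ]=zI,\qquad[M_z^\circ,I]Y_z=\Xi_z .
\]
The transpose of the second identity is $Y_z[I,M_z^\circ]=\Xi_z$. Thus $Y_z[I,I]Y_z=zY_z+\Xi_z$, and
\[
(I-[I,I])Y_z=-\big(\bar M_z+Y_z^{-1}\Xi_z\big).\qedhere
\]
\end{proof}

\subsection{First order comparison}

\begin{proof}[Proof of Theorem~\ref{thm:pert}(a)]
\emph{Hessian friction.} Write $\sqrt{\Hess V_\eps}=I+\frac\eps2h$, where $h=\Hess W+O(\eps)$ uniformly, and write $z=1+\frac\eps2\zeta$. Then $M_z=\frac{\eps^2}4(h-\zeta I)^2$, so $M_z^\circ=O(\eps^2(1+|\zeta|))$. By \eqref{eq:Xi},
\begin{equation}\label{eq:hess}
\frac4{\eps^2}\big(\bar M_z+Y_z^{-1}\Xi_z\big)=\E_\pi\big[(h-\zeta I)^2\big]+O\big(\eps^2(1+|\zeta|^2)\big),\qquad z\in\mathbb D .
\end{equation}
The right side is invertible when $|\zeta|$ exceeds a fixed constant. It converges locally uniformly to $\zeta^2I-2\zeta B_1+B_2$. Lemma~\ref{lem:red} and Hurwitz's theorem give the expansion of $\rH$.

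\emph{Constant friction.} Let $\Gamma_\eps=\lambda I$ with $\lambda=\lambda(\eps)\to2$. Then
\[
\bar M_z=(z^2-\lambda z)I+\bar H,\qquad\bar H=\E_\pi\Hess V_\eps=I+\eps B_1+O(\eps^2),\qquad\Xi_z=O(\eps^2).
\]
On $\partial\mathbb D$ we have $\bar M_z\to(z-1)^2I$. By Rouch\'e's theorem, the determinant in Lemma~\ref{lem:red} has $2d$ zeros $z_j$ in $\mathbb D$. Let $z_j^0$ be the zeros of $\det\bar M_z$. For any polynomial $g$, the argument principle gives
\begin{equation}\label{eq:arg}
\sum_jg(z_j)-\sum_jg(z_j^0)=-\frac1{2\pi i}\oint_{\partial\mathbb D}g'(z)\log\det\big(I+\bar M_z^{-1}Y_z^{-1}\Xi_z\big)\dd z .
\end{equation}
Taking $g(z)=z$ shows that the mean of the $z_j$ is $\lambda/2+O(\eps^2)$. Hence $r(V_\eps,\lambda I)\le\lambda/2+O(\eps^2)$.

Let $b_1=\lambda_{\min}(B_1)$, with unit eigenvector $e$. Gaussian integration by parts gives
\[
\sigma^2=\Var_\pi(e\cdot\q)=1-\eps\E_\nu\big[((e\cdot\q)^2-1)W\big]+O(\eps^2)=1-\eps b_1+O(\eps^2).
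\]
Choose $\lambda(\eps)$ with $r(V_\eps,\lambda I)\ge\rc(V_\eps)-\eps^2$. By Theorem~\ref{thm:const}, $\lambda\to2$. Use Lemma~\ref{lem:large} if $\lambda>2/\sigma$, and the preceding bound otherwise. In both cases
\[
\rc(V_\eps)\le1/\sigma+O(\eps^2)=1+\eps b_1/2+O(\eps^2).
\]

For the lower bound, fix $\eta>0$ and take $\lambda=2+\eps(b_1-\eta)$. Let $z$ be a zero and $x$ a corresponding unit null vector. Then $u=z-\lambda/2$ satisfies
\[
u^2=-(x^*\bar Hx-\lambda^2/4)+O(\eps^2),\qquad x^*\bar Hx-\lambda^2/4\ge\eta\eps-O(\eps^2).
\]
For small $\eps$, real parts give $(\im u)^2\ge\eta\eps/2$, and imaginary parts give $\re u\,\im u=O(\eps^2)$. So $\re u=O(\eps^{3/2})$, and the rate is $1+\eps(b_1-\eta)/2+o(\eps)$. Letting $\eta\to0$ gives the expansion of $\rc$.

\emph{Comparison.} Since $B_1^2\preceq B_2$, the inequality and its equality case follow from Lemma~\ref{lem:pencil}. Strict inequality is an open condition, by continuity of roots.

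For density, first add $\eta\cos(e\cdot\q)$ to $W$, with $\eta>0$ small. This subtracts a positive multiple of $ee^\top$ from $B_1$, so its lowest eigenspace becomes $\R e$. If $e$ is not an eigenvector of the new $B_2$, we are done. Otherwise, since $d\ge2$, choose a unit vector $v$ that is neither parallel nor orthogonal to $e$, and add $\eta k^{-2}\cos(kv\cdot\q)$. As $k\to\infty$, the resulting pair of matrices tends to $(B_1,B_2+\frac12\eta^2vv^\top)$. The inequality is strict for this pair by Lemma~\ref{lem:pencil}, hence also for large $k$. Both added functions have $C^2$ norm $O(\eta)$.
\end{proof}

\subsection{Case of identical coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:pert}(b)]
For either friction, the process consists of $d$ independent copies of a process with $d=1$. Tensor powers do not change $\|P_t\|_{L^2_0\to L_0^2}$, so we may take $d=1$. Let $\phi_n$ be the orthonormal Hermite polynomials, and expand
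\[
w''-\E_\nu w''=\sum_{n\ge2}a_n\phi_{n-1}.
\]
Then $\sum a_n^2=\Var_\nu(w'')$. This is positive because $w$ is bounded and nonconstant.

\emph{Hessian friction.} The roots of $\E_\pi[(h-\zeta)^2]$ are $\E_\pi h\pm i\sqrt{\Var_\pi h}$. They stay apart as $\eps\to0$. So the zeros of \eqref{eq:hess} are within $O(\eps^2)$ of them, and $\rH(V_\eps)=\E_\pi\sqrt{V_\eps''}+O(\eps^3)$. Squaring gives
\begin{equation}\label{eq:rH2}
\rH(V_\eps)^2=\bar H-\frac{\eps^2}4\sum_{n\ge2}a_n^2+O(\eps^3).
\end{equation}

\emph{Constant friction.} Let $\lambda\to2$ and $f=p\,(w''-\E_\nu w'')$. This function has components only in degrees $n\ge2$. Uniformly on $\mathbb D$,
\[
\eps^{-2}Y_z^{-1}\Xi_z\to\Phi(z)=\frac{\E_{\pi_0}[f\,(K_0-z)^{-1}f]}{z-(z-1)^2},
\]
where the resolvent is taken on those degrees. The right side of \eqref{eq:arg} is therefore $-\eps^2(g'\Phi)'(1)+o(\eps^2)$. Taking $g(z)=z$ and $g(z)=z^2$ gives
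\[
z_1+z_2=\lambda-\eps^2\Phi'(1)+o(\eps^2),\qquad z_1z_2=\bar H+\eps^2\big(\Phi(1)-\Phi'(1)\big)+o(\eps^2).
\]
Both numbers are real. Fix $\eta>0$ and choose
\[
\lambda=2\sqrt{\bar H+\eps^2(\Phi(1)-\Phi'(1)-\eta)}+\eps^2\Phi'(1).
\]
For small $\eps$ we have $(z_1+z_2)^2<4z_1z_2$. So the zeros are complex conjugates, and the rate is $(z_1+z_2)/2$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:rc2}
\rc(V_\eps)^2\ge\bar H+\eps^2\big(\Phi(1)-\Phi'(1)\big)-o(\eps^2).
\end{equation}

\emph{Evaluation of $\Phi$.} Under $K_0$, the autocorrelation of $q$ is $\theta(t)=(1+t)e^{-t}$. That of $\phi_n(q)$ is therefore $\theta(t)^n$. We have $-K_0\phi_n=K_0^*\phi_n=\sqrt n\,p\,\phi_{n-1}$, so the autocorrelation of $p\,\phi_{n-1}(q)$ is $-\frac1n(\theta^n)''$. Integrating by parts twice, with $\theta(0)=1$ and $\theta'(0)=0$, gives
\[
\E_{\pi_0}[f\,(K_0-z)^{-1}f]=-\sum_{n\ge2}\frac{a_n^2}n\int_0^\infty e^{zt}(\theta^n)''\dd t
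=-z\sum_{n\ge2}\frac{a_n^2}n\Big(1+z\int_0^\infty e^{zt}\theta^n\dd t\Big).
\]
The series converges uniformly on $\mathbb D$. The denominator of $\Phi$ agrees with $z$ to first order at $z=1$. Hence
\[
\Phi(1)-\Phi'(1)=\sum_{n\ge2}a_n^2\,\frac{I_n-1}n,\qquad I_n=\int_0^\infty te^t\,\theta(t)^n\dd t .
\]
The positive numbers $I_n$ decrease with $n$, and $I_4=1029/729>1$. Treating $n\le4$ and $n\ge5$ separately gives $\frac14+\frac{I_n-1}n>\frac1{20}$ for all $n\ge2$. By \eqref{eq:rH2} and \eqref{eq:rc2},
\[
\liminf_{\eps\downarrow0}\frac{\rc(V_\eps)^2-\rH(V_\eps)^2}{\eps^2}\ge\sum_{n\ge2}a_n^2\Big(\frac14+\frac{I_n-1}n\Big)>\frac1{20}\Var_\nu(w'').
\]
Since $\rc(V_\eps)+\rH(V_\eps)\to2$, the claim follows.
\end{proof}

\end{document}
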